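\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Restarts, Sample Averaging and the Optimal Cost of\\ Noisy Derivative-Free Least-Squares Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many noisy residual evaluations are needed to solve a nonlinear least-squares problem without derivatives, in the regime of local Gauss-Newton convergence. For additive Gaussian noise, the answer is a three-term formula in the numbers of variables and residuals, the noise level, the nonlinearity, the optimal residual, the smallest singular value of the Jacobian, the sampling radius and the accuracy. It does not involve the largest singular value. A Gauss-Newton method with multiple restarts attains the formula, and no adaptive randomized solver improves on it. The bounds agree up to absolute constants, apart from an additive noise-independent cost and, for almost zero residuals at low accuracy, a factor $\log^2 n$. As a consequence, every sample averaging or regression scheme confined to a trust region whose radius $\delta$ is comparable to the current error needs $\Omega(\delta^{-4})$ evaluations on problems that restarts solve with $\bigO(\delta^{-2})$. We also prove that the least-squares structure changes the rate: at zero residual, reaching $\|r\|\leq\epsilon$ costs $\Theta(n\epsilon^{-2})$ evaluations, against $\Omega(n^2\epsilon^{-3})$ for any solver that sees only the noisy sum of squares.
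\end{abstract}

\section{Introduction}

Fitting a stochastic simulation to data leads to a nonlinear least-squares problem whose residuals are noisy and whose Jacobian is unknown. Model-based solvers for derivative-free optimization (DFO) treat such problems by interpolating each residual separately \cite{ZCS,CR}. Their convergence theory under noise is largely borrowed from general objectives, and asks for $\bigO(\delta^{-4})$ samples in a trust region of radius $\delta$ \cite{CMS,HSP}.

Cartis, Fiala, Marteau and Roberts \cite{CFMR} found that something much cheaper works better. When their solver DFO-LS stagnates, it resets the trust region to a large radius and continues. In their experiments these restarts outperform both sample averaging and regression models. Their analysis covers only noiseless problems, which leaves three questions:
\begin{description}
\item[\normalfont\textit{Cost:}] how many noisy evaluations does a least-squares problem really need?
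\item[\normalfont\textit{Restarts:}] could a better averaging or regression scheme inside the trust region match them?
\item[\normalfont\textit{Structure:}] how much is gained by seeing the residuals, rather than only the objective?
\end{description}
In this paper we answer these questions for the additive Gaussian noise model of \cite{CFMR}, near a solution at which the Gauss-Newton method contracts.

\paragraph{Complexity contribution}
Suppose there are $n$ variables and $m$ residuals, each observed with noise of standard deviation $\sigma$ in a ball of radius $\Delta$. Let the Jacobian be $L$-Lipschitz. At the solution, let its singular values be at least $\mu$, and let the residual have norm at most $\rho$. We show that the number of evaluations needed to come within $\epsilon^2$ of the optimal objective value is governed by
\begin{equation}\label{eq_N}
\cN := \frac{n\sigma^2}{\epsilon^2}+\frac{n\sqrt{m}\,\sigma^2}{\mu h\epsilon}+\frac{n^2\sigma^2(\rho+\epsilon)^2}{\mu^2h^2\epsilon^2},
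\qquad\text{where}\qquad h:=\min\left(\Delta,\frac{\mu\epsilon}{L\rho}\right),
\end{equation}
and $h=\Delta$ if $L\rho=0$. The length $h$ is the radius at which the final model should be built. Unless it is capped by $\Delta$, it exceeds the target distance $\epsilon/\mu$ by the factor $\mu^2/(L\rho)$, which is the reciprocal of the classical bound on the Gauss-Newton contraction rate.

\paragraph{Algorithm development}
The upper bound comes from a Gauss-Newton method that alternates between rebuilding its model at a large radius and taking many steps of one evaluation each. Two properties make it optimal. First, interpolation along random orthogonal directions, as used to initialize DFO-LS, has a Jacobian error independent of both $n$ and $m$. Second, the model need not be fully linear: the method works even when the noise in the model Jacobian has a much larger norm than the Jacobian itself. This is why \eqref{eq_N} contains $\sqrt m$ rather than $m$.

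\paragraph{Comparisons to Related Work}
Stochastic trust-region and Levenberg-Marquardt methods \cite{CMS,HSP,BDKR} have guarantees for general nonconvex problems, under accuracy requirements that tighten as the steps shrink. For smooth strongly convex objectives with noisy scalar values, an objective gap $\epsilon^2$ costs of the order of $n^2\epsilon^{-4}$ evaluations \cite{JNR,Shamir13,APT}. It is known that sampling far from the minimizer improves on this for quadratic or highly smooth objectives \cite{PT,Shamir13,APT,Loginov}. The third term of \eqref{eq_N} is the counterpart of those results, and for $\rho\gg\epsilon$ we bound it below in the same way. For square systems, adaptive Robbins-Monro schemes are known to reach the $\epsilon^{-2}$ rate asymptotically in fixed dimension \cite{Ruppert,Wei}. Lower bounds for Gauss-Newton methods with exact Jacobians are given in \cite{YG}.

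We are not aware of earlier matching finite-sample bounds for noisy residual vectors. Two parts of our lower bound need new arguments, because the solver is adaptive and the Jacobian is unknown. The $\sqrt m$ term resembles the threshold for inference with many weak instruments \cite{MS}, where the design is fixed. The start-up cost extends to noisy products the $\Omega(n)$ bound of Derezi\'nski, Epperly and Meyer \cite{DEM} for transpose-free linear solvers, and uses their random orthogonal instance.

\paragraph{Limitations}
The matching bounds are local, although we also give a global upper bound for square systems. The algorithm uses the problem parameters, and it is not DFO-LS itself. We do not treat the multiplicative and $\chi^2$ noise models of \cite{CFMR}. The two logarithmic gaps between our bounds are stated in Theorems~\ref{thm_upper} and \ref{thm_lower}.

\paragraph{Paper Structure}
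Section~\ref{sec_framework} gives the problem class and the algorithm. Section~\ref{sec_main} states the complexity bounds, and Section~\ref{sec_compare} compares restarts with other approaches to noise. We conclude in Section~\ref{sec_conclusion}. The upper bound is proved in Appendix~\ref{app_upper} and the lower bounds in Appendices~\ref{app_lower} and \ref{app_scalar}.

\section{General Algorithmic Framework}\label{sec_framework}

We consider the problem
\begin{equation}
\min_{x\in B(x_0,\Delta)} f(x):=\|r(x)\|^2,\qquad r:B(x_0,\Delta)\subset\R^n\to\R^m,\quad m\geq n,
\end{equation}
where $B(x_0,\Delta)$ is a closed ball. One evaluation at a point $x$ of this ball returns
\begin{equation}
\widetilde r(x)=r(x)+\sigma\xi,\qquad \xi\sim N(0,I_m),\quad \sigma>0,
\end{equation}
with $\xi$ drawn afresh each time. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|w\|_H^2:=w^\top Hw$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

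\subsection{Problem Class}

\begin{assumption}\label{ass}
The function $r$ is $C^1$ and its Jacobian $J$ is $L$-Lipschitz. There is a point $x^*\in B(x_0,\Delta/2)$ at which $r_*:=r(x^*)$ and $J_*:=J(x^*)$ satisfy
\[
J_*^\top r_*=0,\qquad \|r_*\|\leq\rho,\qquad \|J_*w\|\geq\mu\|w\|\quad\text{for all }w\in\R^n.
\]
\end{assumption}

No upper bound on $\|J_*\|$ is assumed. If $m=n$ then $r_*=0$, and we take $\rho=0$. Throughout, the parameters satisfy
\begin{equation}\label{eq_regime}
L\Delta\leq c_0\mu,\qquad L\rho\leq c_0\mu^2,\qquad 0<\epsilon\leq c_0\mu\Delta,
\end{equation}
where $c_0\leq10^{-3}$ is an absolute constant fixed in Appendix~\ref{app_upper}. Up to the value of $c_0$, the first two inequalities are the usual conditions for local convergence of the Gauss-Newton method. The affine case $L=0$ is allowed.

\begin{definition}
The optimal cost $N^*$ is the smallest budget of evaluations with which some solver returns a point $\widehat x$ satisfying $f(\widehat x)-f(x^*)\leq\epsilon^2$ with probability at least $2/3$, for every $r$ satisfying Assumption~\ref{ass}. Solvers may be adaptive and randomized, and may know all the parameters.
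\end{definition}

Replacing $r$ by $x\mapsto r(x_0+\Delta x)/(\mu\Delta)$ changes neither $N^*$ nor $\cN$. In the rest of this section and in the appendices, we therefore take
\[
x_0=0,\qquad \Delta=\mu=1.
\]
Then $L$, $L\rho$ and $\epsilon$ are at most $c_0$, and $\epsilon\leq h\leq1$. Write $e:=x-x^*$ and $q(x):=r(x)-r_*-J_*e$, so that $\|q(x)\|\leq L\|e\|^2/2$. Since $f(x)-f(x^*)=\|J_*e+q(x)\|^2+2r_*^\top q(x)$, we have
\begin{equation}\label{eq_growth}
\tfrac12\|e\|^2\leq\tfrac12\|J_*e\|^2\leq f(x)-f(x^*)\leq2\|J_*e\|^2.
\end{equation}
In particular, $x^*$ is the unique minimizer.

\subsection{Interpolation Models with Random Directions}

Given a centre $z\in B(0,1/2)$ and a radius $\delta\leq1/2$, draw a Haar-distributed orthogonal matrix $U=[u_1\,\cdots\,u_n]$. With $\overline r$ denoting the mean of $M$ evaluations, we set
\begin{equation}\label{eq_model}
\hJ:=\sum_{j=1}^n\frac{\overline r(z+\delta u_j)-\overline r(z-\delta u_j)}{2\delta}\,u_j^\top=J(z)+D_0+E.
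\end{equation}
Here $D_0$ is the error that would be made without noise. The matrix $E$ is independent of $U$ and has independent $N(0,\nu^2)$ entries, where $\nu^2:=\sigma^2/(2M\delta^2)$.

The usual bounds on interpolation error grow at least like $\sqrt n$; see \cite[Lemma A.4]{CFMR}. Random directions remove this factor. Concentration of measure was used for a similar purpose with scalar functions in \cite{Shamir17}, but here we need an operator norm bound that is uniform in $m$.

\begin{lemma}\label{lem_frame}
For all $n$ and $m$, we have $\E\|D_0\|^2\leq CL^2\delta^2$.
\end{lemma}
\begin{proof}
Let $g(u):=[r(z+\delta u)-r(z-\delta u)]/(2\delta)-J(z)u$. This map is odd and $L\delta$-Lipschitz on the unit ball, and $D_0U=[g(u_1)\,\cdots\,g(u_n)]$. For $n\leq3$ the Frobenius norm gives the result, so let $n\geq4$.

For a unit vector $a\in\R^n$, the function $F_a(U):=\|\sum_ja_jg(u_j)\|$ is $L\delta$-Lipschitz in the Frobenius norm. Changing the sign of a column preserves Haar measure, so the cross terms in $\E F_a^2$ vanish and $\E F_a^2\leq L^2\delta^2$. Such a sign change also preserves $\|D_0\|$, so we may condition on $\det U=1$, after which $\E F_a\leq\sqrt2L\delta$.

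A 1-Lipschitz function on $SO(n)$ exceeds its mean by $t$ with probability at most $2e^{-cnt^2}$ \cite[Theorem 5.2.7]{Vershynin}. A union bound over a $\frac12$-net of the unit sphere with at most $5^n$ points gives
\[
\Prob\left(\|D_0\|>2L\delta(\sqrt2+t)\right)\leq2\cdot5^ne^{-cnt^2}.
\]
Integrating this tail from a large constant $t$ proves the lemma.
\end{proof}

\subsection{The Restart Algorithm}

Noise adds $m\nu^2I$ to the expectation of $\hJ^\top\hJ$. We remove the part of this shift that exceeds $n$, as in errors-in-variables regression \cite{Fuller}, and keep the rest as regularization:
\begin{equation}\label{eq_H}
\lambda:=\min(m\nu^2,n),\qquad \kappa:=1+\lambda,\qquad H:=\hJ^\top\hJ-(m\nu^2-\lambda)I.
\end{equation}
When $H$ is positive definite, a step with step size $\alpha$ uses one new evaluation:
\begin{equation}\label{eq_step}
S_\alpha(x):=\Pi_H\left(x-\alpha H^{-1}\hJ^\top\widetilde r(x)\right),
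\end{equation}
where $\Pi_H$ is the projection onto $B(0,1/2)$ in the norm $\|\cdot\|_H$. The full method is Algorithm~\ref{alg}. Its schedule of constant and then decreasing steps, with weighted averaging of the iterates, follows \cite{Stich}.

\begin{algorithm}
\begin{algorithmic}[1]
\Require The problem parameters, $h$ and $\cN$ from \eqref{eq_N}, and a large absolute constant $A$.
\State Set $z_0=0$, and let $K$ be the least integer with $2^{-K-1}\leq h/A$.
\For{$k=0,\ldots,K$}
\State Set $\Delta_k=2^{-k-1}$ and $N_k=\lceil A^4(n+2^{k-K}\cN)\rceil$. Set $T_k=\lceil16n\log(1/\epsilon)\rceil$ if $k=0$, else $T_k=0$.
\State \underline{Restart}: Build $\hJ$ and $H$ from \eqref{eq_model} and \eqref{eq_H}, with $z=z_k$, $\delta=\Delta_k$ and $M=\lceil N_k/n\rceil$.
\State If $H$ is not positive definite, set $z_{k+1}=z_k$ and go to the next $k$.
\State \underline{Full Steps}: Starting from $z_k$, take $T_k+1$ steps $S_1$. Call the result $x_{t_0}$, where $t_0=\lceil16\kappa\rceil$.
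\State \underline{Damped Steps}: Set $x_{t+1}=S_{16\kappa/t}(x_t)$ for $t=t_0,\ldots,t_0+N_k-1$.
\State Set $z_{k+1}=\sum_t(t-1)x_t\big/\sum_t(t-1)$, summing over the same values of $t$.
\EndFor
\State \Return $z_{K+1}$.
\end{algorithmic}
\caption{Derivative-free Gauss-Newton method with multiple restarts.}\label{alg}
\end{algorithm}

\section{Optimal Evaluation Complexity}\label{sec_main}

We state the results in the original scaling, under \eqref{eq_regime}.

\begin{theorem}\label{thm_upper}
Suppose Assumption~\ref{ass} holds. With probability at least $9/10$, Algorithm~\ref{alg} returns $\widehat x$ with $f(\widehat x)-f(x^*)\leq\epsilon^2$. It uses at most
\[
C\left(\cN+n\log\frac{\mu\Delta}{\epsilon}\right)
\]
evaluations.
\end{theorem}

\begin{theorem}\label{thm_lower}
If $\rho\geq1000\epsilon$ or $\epsilon\leq\mu\Delta/\sqrt n$, then
\[
N^*\geq c\,(\cN+n).
\]
In the remaining case, $N^*\geq c\,(\cN/\log^2(2n)+n)$.
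\end{theorem}

The logarithmic term in Theorem~\ref{thm_upper} is the cost of a linearly convergent finite-difference method without noise. The three terms of $\cN$ have different origins:
\begin{description}
\item[\normalfont\textit{Locating the solution:}] The cost $n\sigma^2/\epsilon^2$ is paid even if the Jacobian is known exactly.
\item[\normalfont\textit{Finding the relevant residuals:}] The second term arises because the solver does not know which directions in $\R^m$ carry information. It is dominated by the other two when $m=\bigO(n)$.
\item[\normalfont\textit{Estimating the Jacobian:}] For $\rho\leq\epsilon$, the third term is a start-up cost of order $n^2\sigma^2/(\mu\Delta)^2$. For $\epsilon<L\rho\Delta/\mu$, it is of order $n^2\sigma^2L^2\rho^4/(\mu\epsilon)^4$.
\end{description}
Thus, for $m=\bigO(n)$ and $\sqrt n(\rho+\epsilon)\leq\mu\Delta$, there is a transition at $\epsilon\asymp\sqrt nL\rho^2/\mu^2$. Above it, the cost due to noise is the same as with a known Jacobian. Below it, that cost grows like $\epsilon^{-4}$.

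For square systems, the starting point need not be close to the solution.

\begin{corollary}
Let $r:\R^n\to\R^n$ have an $L$-Lipschitz Jacobian, $L>0$, whose singular values are at least $\mu$ everywhere, and allow evaluations anywhere. Let $Q:=1+L\|r(x_0)\|/\mu^2$ and $\epsilon\leq c_0^2\mu^2/L$. With probability at least $2/3$, a point with $\|r\|\leq\epsilon$ can be found within
\[
C\left[\frac{n\sigma^2}{\epsilon^2}+n\log\frac{\mu^2}{L\epsilon}+Q\log^2(2Q)\left(n+\frac{n^2\sigma^2L^2}{\mu^4}\right)\right]
\]
evaluations.
\end{corollary}
\begin{proof}
By Hadamard's global inverse theorem, $r$ is a bijection with a $(1/\mu)$-Lipschitz inverse. Put $\Delta=c_0\mu/L$ and $\epsilon_1=c_0\mu\Delta$. By averaging, find $y_0$ within $\epsilon_1$ of $r(x_0)$ with probability $0.99$. Choose $\bigO(Q)$ points $y_0,y_1,\ldots,0$ along the segment from $y_0$ to $0$, with spacing at most $\mu\Delta/4$.

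If $\|r(x_i)-y_i\|\leq3\epsilon_1$, then $r-y_{i+1}$ satisfies Assumption~\ref{ass} on $B(x_i,\Delta)$ with $\rho=0$. Run Algorithm~\ref{alg} on it $\bigO(\log 2Q)$ times with accuracy $\epsilon_1$. Estimate $r$ at each output to within $\epsilon_1$, using $\bigO(1+\sigma^2(n+\log2Q)/\epsilon_1^2)$ samples, and let $x_{i+1}$ be the output whose estimate is nearest to $y_{i+1}$. Then $\|r(x_{i+1})-y_{i+1}\|\leq3\epsilon_1$, and the constants can be chosen so that all these stages succeed with probability $0.9$. A final run with accuracy $\epsilon$ gives the result, since for $m=n$ the second term of $\cN$ is at most the sum of the other two.
\end{proof}

\section{Comparisons with Other Approaches to Noise}\label{sec_compare}

\subsection{Sample Averaging and Regression}

Consider a trust region whose radius $\delta$ has shrunk to the order of the current error. The next task is to reduce that error by a constant factor. Averaging, regression and surrogate models are all ways of using evaluations made inside the region, so the following bound applies to each of them.

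\begin{corollary}\label{cor_restart}
Let $m>n$, $\delta\leq\Delta$, $\epsilon=c_0\mu\delta$ and $\rho\geq1000\epsilon$. Consider the affine problems satisfying Assumption~\ref{ass} with $x^*\in B(x_0,\delta/2)$. Every solver that uses only evaluations in $B(x_0,\delta)$ needs at least
\[
c\,\frac{n^2\sigma^2\rho^2}{\mu^4\delta^4}
\]
of them in the worst case. Algorithm~\ref{alg} solves all these problems with $\bigO(\delta^{-2})$ evaluations, as $\delta\to0$ with the other parameters fixed.
\end{corollary}
\begin{proof}
Take $L=0$. Apply Theorem~\ref{thm_lower} with radius $\delta$, and Theorem~\ref{thm_upper} with radius $\Delta$.
\end{proof}

The $\delta^{-4}$ sampling rule therefore cannot be improved without leaving the trust region. For nonlinear problems, \eqref{eq_N} also limits what restarts can achieve. They divide the third term by $(h/\delta)^2$, which is of order $\min(\Delta/\delta,\mu^2/(L\rho))^2$. So the gain is greatest for small residuals and mild nonlinearity.

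\subsection{General Objective Solvers}

A general solver, such as Py-BOBYQA \cite{CFMR}, receives only the number $\widetilde f(x)=\|\widetilde r(x)\|^2$ from each evaluation. Let $N_f^*$ be the optimal cost among such solvers.

\begin{theorem}\label{thm_scalar}
Even for $\rho=0$,
\[
N_f^*\geq c\left(\frac{n^2\sigma^2}{\epsilon^2}+\frac{n^2m\sigma^4L}{\mu^2\epsilon^3}\right).
\]
\end{theorem}

For $\rho=0$ and small $\epsilon$, we have $N^*\asymp n\sigma^2/\epsilon^2$. Discarding the residual vector then loses a factor of at least $cn$ on affine problems, and a further power of $\epsilon$ on nonlinear ones.

\subsection{Attainable Accuracy}

The data profiles of \cite{CFMR} stop measuring progress at the standard deviation of $\widetilde f(x^*)$, which is $\sqrt{2m}\,\sigma^2$ at zero residual. This is the level at which single objective values become unreliable, but a least-squares solver can pass it cheaply. If $\rho=0$ and $\sigma\leq\mu\Delta\min(c_0,m^{-1/2})$, then $\epsilon=\sigma$ gives $\cN\leq3n$. Hence $\bigO(n\log(\mu\Delta/\sigma))$ evaluations bring the true objective a factor $\sqrt{2m}$ below the cut-off.

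\section{Conclusion}\label{sec_conclusion}

Formula \eqref{eq_N} gives the cost of additive Gaussian noise in derivative-free least-squares optimization, throughout the local Gauss-Newton regime \eqref{eq_regime}. It shows that models should be rebuilt at a radius determined by the residual and the nonlinearity, which may be far larger than the current error. No use of samples inside a small trust region can replace this, and at zero residual no solver that ignores the individual residuals attains the optimal rate. It remains open to attain \eqref{eq_N} without knowing the parameters, to remove the two logarithmic gaps, and to find the corresponding formula for multiplicative noise.

\appendix

\section{Convergence Guarantees for the Restart Algorithm}\label{app_upper}

We use three standard bounds for a $k\times d$ matrix $W$ of independent standard Gaussians \cite[Chapters 4, 7 and 8]{Vershynin}:
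\begin{gather}
\E\|W\|\leq\sqrt k+\sqrt d,\qquad \E\|W^\top W-kI\|\leq C\sqrt{kd}\quad(k\geq d),\label{eq_gauss}\\
\E\sup_{p\in\mathcal S}\|W^\top p\|\leq C\Big(\sqrt d\,\sup_{p\in\mathcal S}\|p\|+\E\sup_{p\in\mathcal S}\xi^\top p\Big),\qquad \xi\sim N(0,I_k).\label{eq_chevet}
\end{gather}
The last is Chevet's inequality, for a bounded set $\mathcal S\subset\R^k$. If $\mathcal S$ is the image of $B(0,1/2)\subset\R^n$ under an $\ell$-Lipschitz map, the Sudakov-Fernique inequality bounds the final expectation by $\ell\sqrt n$.

\subsection{Progress of One Restart}

\begin{lemma}\label{lem_restart}
Consider one pass of the loop in Algorithm~\ref{alg}, with centre $z\in B(0,1/2)$, radius $\delta\leq1/2$, step counts $T$ and $N\geq2n$, and output $z^+$. There is an event $\cG$, determined by $U$ and $E$, such that $\Prob(\cG^c)\leq C(L\delta+\sqrt n\,\nu+\sqrt m\,\nu^2)$ and
\begin{align*}
\E\left[\|J_*(z^+-x^*)\|^2\,\mathbf 1_{\cG}\right]\leq C\Big[&\Big(\frac{n^2}{N^2}\exp\Big(-\frac{T}{8n}\Big)+L^2\rho^2\Big)\|z-x^*\|^2\\
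&+L^2\rho^2\delta^2+n\nu^2\rho^2+\frac{n\sigma^2}{N}(1+m\nu^2)\Big].
\end{align*}
\end{lemma}

\begin{proof}
\emph{The good event.} Write $\hJ=J_*+D+E$, where $D=J(z)-J_*+D_0$. Let $P$ be the orthogonal projector onto the sum of the ranges of $J_*$ and $D$. It has rank at most $2n$ and is independent of $E$. With $\eta=1/100$, let $\cG$ be the event that
\begin{equation}\label{eq_good}
\|D\|\leq\eta,\qquad\|E^\top P\|\leq\eta,\qquad\|E^\top E-m\nu^2I\|\leq\eta\kappa,\qquad\|E^\top q(x)\|\leq\eta\|x-x^*\|,
\end{equation}
the last for all $x\in B(0,1/2)$. We apply Markov's inequality to each condition.
\begin{itemize}
\item Since $\|J(z)-J_*\|\leq L\leq\eta/2$, Lemma~\ref{lem_frame} shows that the first fails with probability at most $CL\delta$.
\item By \eqref{eq_gauss}, the second fails with probability at most $C\sqrt n\,\nu$.
\item The third fails with probability at most $C\sqrt{nm}\,\nu^2/\kappa$. This is at most $C\sqrt n\,\nu$ if $\lambda=m\nu^2$, and at most $C\sqrt m\,\nu^2$ if $\lambda=n$.
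\item The map $p(x)=q(x)/\|x-x^*\|$, with $p(x^*)=0$, is continuous and bounded by $L/2$. Away from $x^*$ its derivative has norm at most $3L/2$. By \eqref{eq_chevet}, the fourth condition fails with probability at most $CL\sqrt n\,\nu$.
\end{itemize}

\emph{The model on $\cG$.} We now condition on $U$ and $E$ satisfying \eqref{eq_good}. Put $H_*:=J_*^\top J_*+\lambda I$, so that $\kappa I\preceq H_*\preceq\kappa J_*^\top J_*$. We have
\begin{equation}\label{eq_expand}
H-H_*=J_*^\top(D+E)+(D+E)^\top J_*+R,\qquad R:=(D+E)^\top(D+E)-m\nu^2I.
\end{equation}
By \eqref{eq_good}, $\|R\|\leq3\eta^2+\eta\kappa$ and $\|(D+E)^\top J_*w\|\leq2\eta\|J_*w\|$. Hence
\begin{equation}\label{eq_Hequiv}
0.94H_*\preceq H\preceq1.06H_*.
\end{equation}
For $x\in B(0,1/2)$, split $\hJ^\top r(x)=g+F(x)$, where
\[
g:=\hJ^\top r_*=(D+E)^\top r_*,\qquad F(x):=\hJ^\top(J_*e+q(x)).
\]
Here $\|q(x)\|\leq\eta\|e\|$, and \eqref{eq_good} gives $\|(D+E)^\top(J_*e+q(x))\|\leq4\eta\|J_*e\|$. So for every $w$,
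\[
\left|w^\top F(x)-(J_*w)^\top J_*e\right|\leq5\eta\|J_*w\|\,\|J_*e\|.
\]
Together with \eqref{eq_Hequiv}, this yields
\begin{equation}\label{eq_F}
e^\top F(x)\geq0.95\|J_*e\|^2,\qquad\|F(x)\|_{H^{-1}}^2\leq1.18\|J_*e\|^2,\qquad\|g\|_{H^{-1}}^2\leq1.07\|g\|^2.
\end{equation}
The noise in a full step has mean square $v:=\sigma^2\tr(H^{-1}\hJ^\top\hJ)$ in the norm $\|\cdot\|_H$. By \eqref{eq_H} and \eqref{eq_Hequiv},
\begin{equation}\label{eq_v}
\kappa v\leq n\sigma^2(\kappa+2m\nu^2)\leq n\sigma^2(1+3m\nu^2).
\end{equation}

\emph{One step.} Let $a:=\E\|e\|_H^2$ and $b:=\E\|J_*e\|^2$ at the current iterate, so $a\leq2\kappa b$. Let $a^+$ be the value of $a$ after a step $S_\alpha$ with $\alpha\leq1$. The projection fixes $x^*$ and is nonexpansive in $\|\cdot\|_H$, so
\begin{align}
a^+&\leq a-2\alpha\,\E[e^\top(F+g)]+\alpha^2\,\E\|F+g\|_{H^{-1}}^2+\alpha^2v\nonumber\\
&\leq a-\tfrac12\alpha b+22\alpha\|g\|^2+\alpha^2v.\label{eq_rec}
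\end{align}
The second line uses \eqref{eq_F}, the bound $2|e^\top g|\leq0.1\|J_*e\|^2+10\|g\|^2$, and $\|F+g\|_{H^{-1}}^2\leq1.1\|F\|_{H^{-1}}^2+11\|g\|_{H^{-1}}^2$.

\emph{Full steps.} The first step removes all dependence on $\|J_*\|$. Indeed, \eqref{eq_expand} gives
\[
He-F(x)=\left[J_*^\top(D+E)+R+\lambda I\right]e-\hJ^\top q(x).
\]
Therefore $|w^\top(He-F(x))|\leq C(\|J_*w\|+\kappa\|w\|)\|e\|\leq C\sqrt\kappa\,\|w\|_H\|e\|$ for all $w$. After the first step we thus have $a\leq C(\kappa\|z-x^*\|^2+\|g\|^2+v)$. Each further full step satisfies $a^+\leq(1-1/(4\kappa))a+22\|g\|^2+v$ by \eqref{eq_rec}. Writing $a_t$ and $b_t$ for the values at $x_t$, we get
\begin{equation}\label{eq_a0}
a_{t_0}\leq C\kappa\left(\exp(-T/(4\kappa))\|z-x^*\|^2+\|g\|^2+v\right).
\end{equation}

\emph{Damped steps.} In \eqref{eq_rec}, take $\alpha=16\kappa/t$, use $b_t/2\geq b_t/4+a_t/(8\kappa)$, and multiply by $t(t-1)$:
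\[
t(t-1)a_{t+1}\leq(t-1)(t-2)a_t-4\kappa(t-1)b_t+352\kappa(t-1)\|g\|^2+256\kappa^2v.
\]
We sum over $t$, and use convexity and $\sum_t(t-1)\geq N^2/2$, to obtain
\[
\E\|J_*(z^+-x^*)\|^2\leq\frac{\sum_t(t-1)b_t}{\sum_t(t-1)}\leq C\left(\frac{\kappa a_{t_0}}{N^2}+\|g\|^2+\frac{\kappa v}{N}\right).
\]
Now insert \eqref{eq_v} and \eqref{eq_a0}, noting that $\kappa\leq2n\leq N$, and average over $U$ and $E$. By Lemma~\ref{lem_frame},
\[
\E\|g\|^2\leq CL^2\rho^2\left(\|z-x^*\|^2+\delta^2\right)+n\nu^2\rho^2,
\]
which gives the result.
\end{proof}

\subsection{Total Complexity}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Let $\omega_k:=2^{k-K}$. Then $h/(2A\omega_k)<\Delta_k\leq h/(A\omega_k)$, so the model noise in pass $k$ satisfies $\nu_k^2\leq2\omega_kn\sigma^2/(A^2\cN h^2)$. The three terms of \eqref{eq_N} give
\[
n\nu_k^2\leq\frac{2\omega_k\epsilon^2}{A^2(\rho+\epsilon)^2},\qquad
\sqrt m\,\nu_k^2\leq\frac{2\omega_k\epsilon}{A^2h},\qquad
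\frac{n\sigma^2}{N_k}\leq\frac{\min(\epsilon^2,\,h\epsilon/\sqrt m)}{A^4\omega_k},
\]
and the definition of $h$ gives $L\rho\Delta_k\leq\epsilon/(A\omega_k)$. Since $\epsilon\leq h$, the failure probabilities in Lemma~\ref{lem_restart} sum to at most $C(c_0+1/A)$.

Let $d_k$ be the expectation of $\|J_*(z_k-x^*)\|^2$ times the indicator that passes $0,\ldots,k-1$ are all good. For $c_0$ small and $A$ large, Lemma~\ref{lem_restart} gives
\[
d_1\leq\frac{C\epsilon^2}{A^2\omega_0^2},\qquad d_{k+1}\leq\frac{d_k}{8}+\frac{C\epsilon^2}{A^2\omega_k^2}\quad(k\geq1).
\]
For $d_1$ we used $\|z_0-x^*\|\leq\Delta_0$ and $\exp(-T_0/(8n))\leq\epsilon^2$. As $\omega_k^{-2}=4^{K-k}$, we conclude that $d_{K+1}\leq C\epsilon^2/A^2$.

By \eqref{eq_growth} and Markov's inequality, the algorithm fails with probability at most $C(c_0+1/A)$. We fix $c_0$ and $A$ to make this at most $1/10$. The number of evaluations is at most $T_0+C\sum_kN_k$, and $K\leq\log_2(A/\epsilon)$, which gives the stated cost.
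\end{proof}

\section{Lower Bounds for Least-Squares Solvers}\label{app_lower}

Fix a solver that makes $N$ evaluations and succeeds with probability at least $2/3$ on every problem in the class. Its transcript consists of its random seed and the values it receives.

\subsection{An Information Inequality}

Most of our hard problems are indexed by $\theta\in\Theta:=[-a,a]^n$, where $a:=400\epsilon/\sqrt n$. The law $\Prob_\theta$ of the transcript has a density that is smooth in $\theta$, and we write $I(\theta)$ for its Fisher information matrix. The scores of successive evaluations are martingale differences. Hence $I(\theta)$ is the sum of the expected conditional informations of the evaluations, even for an adaptive solver. The next result is a form of Assouad's lemma \cite{Tsybakov}.

\begin{lemma}\label{lem_assouad}
Suppose that for every $\theta\in\Theta$, with $\Prob_\theta$-probability at least $0.65$, the output satisfies $\|\widehat x-\gamma\theta\|\leq2\epsilon$ for some $\gamma\geq1/2$. Then $\mathcal I:=\sup_\Theta\tr I(\theta)\geq cn^2/\epsilon^2$.
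\end{lemma}
\begin{proof}
Draw $\theta$ uniformly from $\Theta$, and guess the sign of $\theta_j$ by that of $\widehat x_j$. On the stated event, a wrong guess with $|\theta_j|>a/20$ contributes at least $a^2/1600$ to $\|\widehat x-\gamma\theta\|^2$, so there are at most $0.04n$ such guesses. The expected fraction of wrong guesses is therefore at most $0.35+0.05+0.04=0.44$.

On the other hand, changing the sign of $\theta_j$ moves $\Prob_\theta$ in total variation by at most $\frac12\int_{-a}^a\sqrt{I_{jj}}\,d\theta_j$. So guess $j$ is wrong with probability at least $\frac12(1-a\sqrt{\E I_{jj}})$. Averaging over $j$ gives $a\sqrt{\mathcal I/n}\geq0.12$.
\end{proof}

\subsection{Unknown Residual Directions}

When the informative directions in residual space are random, information initially accumulates only at a rate proportional to $N^2/m$.

\begin{lemma}\label{lem_kalman}
Let $G\in\R^{k\times d}$ have independent $N(0,1/k)$ entries, drawn once and hidden from the solver. Suppose evaluation $t$ returns $y_t=G\phi_\theta(x_t)+\sigma\xi_t$, where $\|\phi_\theta(x)\|\leq\alpha$ and $\|\partial_\theta\phi_\theta(x)\|\leq\beta$. Suppose also that either $d=1$, or $d=n$ and $\partial_\theta\phi_\theta\equiv-\beta I$. Then, with $G$ integrated out,
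\[
\tr I(\theta)\leq\frac{6N^2\alpha^2\beta^2}{k\sigma^4}.
\]
\end{lemma}
\begin{proof}
Write $\phi_t=\phi_\theta(x_t)$ and $\Phi_t=\partial_\theta\phi_\theta(x_t)\in\R^{d\times n}$. Define
\[
V_t:=k\sigma^2I+\sum_{s<t}\phi_s\phi_s^\top,\qquad G_t:=\sum_{s<t}y_s\phi_s^\top V_t^{-1},\qquad p_t:=V_t^{-1}\phi_t,\qquad\gamma_t:=1+\phi_t^\top p_t,
\]
so that $\|p_t\|\leq\alpha/(k\sigma^2)$. Given the history $\mathcal F_t$ before evaluation $t$, the rows of $G$ are independent Gaussians with covariance $\sigma^2V_t^{-1}$, and $\E[G\mid\mathcal F_t]=G_t$. Thus $y_t$ has conditional law $N(G_t\phi_t,\sigma^2\gamma_tI_k)$. Differentiating in $\theta$ with the data held fixed gives
\[
\partial_\theta(G_t\phi_t)=G_tM_t+R_t,\qquad\partial_\theta\gamma_t=2p_t^\top M_t,
\]
where
\[
M_t:=\Phi_t-\sum_{s<t}(\phi_s^\top p_t)\Phi_s,\qquad R_t:=\sum_{s<t}(y_s-G_t\phi_s)\,p_t^\top\Phi_s.
\]
The formula for the Fisher information of a Gaussian, with $\gamma_t\geq1$, now yields
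\begin{equation}\label{eq_three}
\tr I(\theta)\leq\sum_{t=1}^N\E\left[\frac{2\|G_tM_t\|_F^2}{\sigma^2\gamma_t}+\frac{2\|R_t\|_F^2}{\sigma^2}+\frac{2k\|p_t^\top M_t\|^2}{\gamma_t}\right].
\end{equation}

For any fixed vectors $\phi_1,\ldots,\phi_N$, consider the linear map on $\R^N$ that sends $(c_t)$ to $\big((c_t-\sum_{s<t}c_s\phi_s^\top p_t)/\sqrt{\gamma_t}\big)$. It produces the standardized innovations of a Gaussian vector with covariance $I+(\phi_s^\top\phi_t)_{s,t}/(k\sigma^2)\succeq I$, so its norm is at most one (compare \cite{ZK}). Applying it to each coordinate of the sequence $w^\top\Phi_t$, for arbitrary $w\in\R^d$, shows that along every transcript
\begin{equation}\label{eq_ridge}
\sum_tM_tM_t^\top/\gamma_t\preceq\sum_t\Phi_t\Phi_t^\top\preceq N\beta^2I.
\end{equation}

We bound the three terms of \eqref{eq_three} in turn. The sequence $G_t$ is a martingale, and $M_t$ and $\gamma_t$ are $\mathcal F_t$-measurable. By Jensen's inequality and \eqref{eq_ridge},
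\[
\sum_t\E\frac{\|G_tM_t\|_F^2}{\gamma_t}\leq\sum_t\E\frac{\|G_{N+1}M_t\|_F^2}{\gamma_t}\leq N\beta^2\,\E\|G_{N+1}\|_F^2.
\]
Moreover, $\E\|G_{N+1}\|_F^2=\E\tr(I-k\sigma^2V_{N+1}^{-1})\leq N\alpha^2/(k\sigma^2)$.

Next, $R_t=\sigma\E[\sum_{s<t}\xi_sp_t^\top\Phi_s\mid\mathcal F_t]$. The inner sum equals $p_t\sum_s\xi_s\Phi_s$ if $d=1$, and $-\beta(\sum_s\xi_s)p_t^\top$ in the other case. In both cases, $\E\|R_t\|_F^2\leq\sigma^2(\alpha/(k\sigma^2))^2Nk\beta^2$.

Lastly, in both cases $M_tM_t^\top$ is a multiple of the identity, so \eqref{eq_ridge} gives $\sum_t\|p_t^\top M_t\|^2/\gamma_t\leq(\alpha/(k\sigma^2))^2N\beta^2$. Each of the three terms therefore contributes at most $2N^2\alpha^2\beta^2/(k\sigma^4)$.
\end{proof}

\subsection{The Start-Up Cost}

\begin{lemma}\label{lem_startup}
If $n\geq40$, then $N\geq c\,(n+n^2\sigma^2/\log^2n)$, even for $L=\rho=0$.
\end{lemma}
\begin{proof}
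Let $Q$ be a Haar-distributed orthogonal matrix, let $b\in\R^n$ be a fixed unit vector, and take $r(x)=(Qx-b/4,\,0)$. The solution is $w/4$, where $w:=Q^\top b$. An evaluation amounts to observing $Qx+\sigma\xi$ with $\|x\|\leq1$. Put $\ell=\lceil\log_2n\rceil$, $\lambda=n/(20\ell)^2$ and $k=\lfloor n/10\rfloor$.

\emph{Simulation by exact products.} For $\Lambda\succeq0$, call $Q\Lambda+W\Lambda^{1/2}$ a $\Lambda$-sample, where $W$ is a standard Gaussian matrix. We use three facts.
\begin{itemize}
\item An evaluation at $x$ is equivalent to an $(xx^\top/\sigma^2)$-sample.
\item The sum of independent $\Lambda_1$- and $\Lambda_2$-samples is a $(\Lambda_1+\Lambda_2)$-sample, and is sufficient for $Q$. So a $(\Lambda_1+\Lambda_2)$-sample can be split into such a pair without knowing $Q$.
\item If $P$ is an orthogonal projector and $Q(I-P)$ is known, then a $\Lambda$-sample $Y$ yields the $(P\Lambda P)$-sample $YP-Q(I-P)\Lambda P$.
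\end{itemize}
We simulate the solver from one $(\lambda I)$-sample $Z=\lambda Q+\sqrt\lambda W$ and some exact products with $Q$. Let $\Gamma$ be the sum of $xx^\top/\sigma^2$ over the evaluations so far. The simulator keeps a projector $P$, initially $I$, such that $Q(I-P)$ is known and $P\Gamma P\preceq\lambda I$. It also keeps an unused $P(\lambda I-\Gamma)P$-sample.

When the solver requests $x$, update $\Gamma$. By interlacing, at most one eigenvalue of $P\Gamma P$ now exceeds $\lambda$. If one does, obtain $Qv$ exactly for its unit eigenvector $v$, replace $P$ by $P-vv^\top$, and compress the stored sample. Then split off a $(Pxx^\top P/\sigma^2)$-sample, which together with $Q(I-P)x$ answers the request. All these choices depend only on the solver's transcript, so the answers have the correct joint law given $Q$. Each exact product lowers $\tr(P\Gamma P)$ by more than $\lambda$. Hence at most $\min(N,N/(\lambda\sigma^2))$ exact products are used.

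\emph{Few exact products cannot succeed.} Suppose this number is at most $k-1$. By adding products, we may assume that exactly $k$ orthonormal vectors $v_1,\ldots,v_k$ are queried and that their span contains $\widehat x$. Complete them to an orthonormal basis, and put $\alpha_t:=w^\top v_t$. Success implies $\sum_{t\leq k}\alpha_t^2\geq3/4$, so $\E\sum_{t\leq k}\alpha_t^2\geq1/2$.

Condition on $Z$, the simulator's seed and $Qv_1,\ldots,Qv_{t-1}$. Then $Q$ has density proportional to $\exp(\tr Z^\top Q)$ with respect to the invariant measure on the orthogonal matrices consistent with these products. For a unit vector $u$ orthogonal to $v_1,\ldots,v_t$, that measure is preserved by $Q\mapsto Q\exp(s(uv_t^\top-v_tu^\top))$. Differentiating the integral of $(w^\top v_t)(w^\top u)\exp(\tr Z^\top Q)$ along this flow at $s=0$ gives
\[
\E\left[(w^\top u)^2-\alpha_t^2+\alpha_t(w^\top u)\,u^\top Bv_t\right]=0,\qquad B:=Q^\top Z-Z^\top Q=\sqrt\lambda\,(Q^\top W-W^\top Q).
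\]
Summing over an orthonormal basis of $n-t$ such vectors $u$, and then over $t\leq k$, we obtain
\[
(n-k)\,\E\sum_{t\leq k}\alpha_t^2\leq k+\E\sum_{t\leq k}\sum_{s>t}\alpha_t\alpha_s\,v_s^\top Bv_t.
\]
Group the pairs $t<s$ by the level at which a dyadic partition of $\{1,\ldots,n\}$ first separates them. Two sibling blocks $S$ and $S'$ contribute at most $\|B\|\|\alpha_S\|\|\alpha_{S'}\|$, so each of the $\ell$ levels contributes at most $\|B\|/2$. By \eqref{eq_gauss}, $\E\|B\|\leq4\sqrt{\lambda n}$, and the right-hand side is at most $n/10+2\ell\sqrt{\lambda n}=n/5$. Thus $\E\sum_{t\leq k}\alpha_t^2\leq2/9$, a contradiction. We conclude that $N>(k-1)\max(1,\lambda\sigma^2)$, where $k-1\geq n/20$.
\end{proof}

\subsection{Combining the Bounds}

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For a large absolute constant $A'\geq500$, put
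\[
\psi(x):=\chi\left(\frac{\|x\|}{A'h}\right)x.
\]
Then $\|\psi\|\leq2A'h$, and the Jacobian of $\psi$ is $C/(A'h)$-Lipschitz. If $h=1$, then $\psi$ is the identity on $B(0,1)$. If $h<1$, then $\epsilon/(\rho h)=L$. So we may fix $A'$ such that, for $\rho>0$,
\begin{equation}\label{eq_psi}
\text{$x\mapsto X\psi(x)$ has an $L$-Lipschitz Jacobian on $B(0,1)$ whenever $\|X\|\leq2000\epsilon/\rho$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Call the three terms of \eqref{eq_N} $\cN_1$, $\cN_2$ and $\cN_3$. By \eqref{eq_growth}, success implies $\|\widehat x-x^*\|\leq\sqrt2\epsilon$. Recall that $\|\theta\|\leq400\epsilon$ on $\Theta$.

\emph{First term.} For $r(x)=(x-\theta,\,0)$ we have $\tr I=Nn/\sigma^2$, and Lemma~\ref{lem_assouad} gives $N\geq c\cN_1$. In particular $N\geq1$, and the conclusion of Lemma~\ref{lem_startup}, with $\log^2(2n)$, also holds for $n<40$.

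\emph{Third term.} If $\rho<1000\epsilon$, then $h=1$ and $\cN_3\leq Cn^2\sigma^2$. Lemma~\ref{lem_startup} gives $N\geq c\cN_3/\log^2(2n)$. If in addition $\epsilon\leq n^{-1/2}$, then $\cN_3\leq C\cN_1$ and the logarithm is not needed.

If $\rho\geq1000\epsilon$, then $m>n$. Take
\begin{equation}\label{eq_family}
r(x)=\big(x,\ G\phi_\theta(x)\big),\qquad\phi_\theta(x)=\frac\rho2-\frac{2}{\rho}\,\theta^\top\psi(x),
\end{equation}
where $G\in\R^{m-n}$ is a fixed unit vector. On $B(0,A'h)$ the objective is a convex quadratic, with minimizer
\begin{equation}\label{eq_xstar}
x^*=(I+s^2G^\top G)^{-1}G^\top G\,\theta,
\end{equation}
where $s=2\|\theta\|/\rho\leq1$ and $G^\top G$ is a scalar. Also $\|r_*\|\leq\|r(0)\|\leq\rho$. So Assumption~\ref{ass} holds, by \eqref{eq_psi}. Since $\tr I\leq CNh^2/(\rho^2\sigma^2)$, Lemma~\ref{lem_assouad} gives $N\geq c\cN_3$.

\emph{Second term.} Let $C_1\geq2$ be a large absolute constant. If $m\leq C_1n$, then $\cN_2\leq C\sqrt{\cN_1\cN_3}$ and there is nothing to prove. Otherwise, let $G$ be Gaussian as in Lemma~\ref{lem_kalman}, with $k=m-n\geq m/2$ and $d\leq n$. By \eqref{eq_gauss}, we can choose $C_1$ so that $\|G^\top G-I\|\leq10^{-3}$ with probability at least $0.99$. We use one of three families.
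\begin{itemize}
\item If $\rho\geq1000\epsilon$ and $\rho^2\geq\epsilon h$, take \eqref{eq_family} with $d=1$. Then $\alpha\leq C(\rho+\epsilon h/\rho)\leq C\rho$ and $\beta\leq Ch/\rho$.
\item If $\rho\geq1000\epsilon$ and $\rho^2<\epsilon h$, take $r(x)=(x,\,G\phi_\theta(x))$ with $d=n$ and
\[
\phi_\theta(x)=s\psi(x)-\theta/s,\qquad s=1000\epsilon/\rho\leq1.
\]
The minimizer is again \eqref{eq_xstar}, and $\|r(0)\|\leq0.4\|G\|\rho$. Here $\alpha\leq Csh+\rho$ and $\beta=1/s$.
\item If $\rho<1000\epsilon$, so that $h=1$, take $r(x)=(0,\,2G(x-\theta))$ with $d=n$. Then $x^*=\theta$, $r_*=0$, $\alpha\leq3$ and $\beta=2$.
\end{itemize}
In every case $\alpha\beta\leq Ch$. When $\|G^\top G-I\|\leq10^{-3}$, Assumption~\ref{ass} holds. Moreover $\|x^*-\gamma\theta\|\leq0.4\epsilon$, with $\gamma=1/(1+s^2)\geq1/2$ in the first two cases and $\gamma=1$ in the third. As $0.99\cdot\frac23>0.65$, Lemma~\ref{lem_assouad} applies to the law of the transcript with $G$ integrated out.

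The first $n$ residuals involve neither $\theta$ nor $G$, so their noise can be included in the solver's seed. Lemma~\ref{lem_kalman} then gives $N^2h^2/(m\sigma^4)\geq cn^2/\epsilon^2$, that is, $N\geq c\cN_2$.

Finally, $N\geq cn$ by Lemma~\ref{lem_startup}. Combining the four bounds proves the theorem.
\end{proof}

\section{Lower Bound for General Objective Solvers}\label{app_scalar}

\begin{proof}[Proof of Theorem~\ref{thm_scalar}]
The variable $\widetilde f(x)/\sigma^2$ has the noncentral $\chi^2$ density $p_{m,\zeta}$, with $\zeta=f(x)/\sigma^2$. Its Poisson mixture representation gives $\partial_\zeta p_{m,\zeta}=\frac12(p_{m+2,\zeta}-p_{m,\zeta})$. The same representation shows that $p_{m+2,\zeta}$ and $p_{m,\zeta}$ arise from $p_{m+2,0}$ and $p_{m,0}$ by adding the same independent variable. Since $p_{m+2,0}(y)/p_{m,0}(y)=y/m$, the data processing inequality for the $\chi^2$ divergence bounds the Fisher information about $\zeta$ by
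\[
\tfrac14\chi^2(p_{m+2,\zeta}\,\|\,p_{m,\zeta})\leq\tfrac14\chi^2(p_{m+2,0}\,\|\,p_{m,0})=\frac1{2m}.
\]
Also, $\widetilde f(x)$ can be simulated from one $N(\|r(x)\|,\sigma^2)$ observation. If $\|\partial_\theta r(x)\|\leq1$, then one evaluation at $x$ therefore contributes at most
\begin{equation}\label{eq_scalarinfo}
\min\left(\frac1{\sigma^2},\ \frac{2f(x)}{m\sigma^4}\right)
\end{equation}
to the trace of the Fisher information about $\theta$.

For $\theta\in\Theta$, take
\[
r(x)=\big(x-\chi(\|x\|/R)\,\theta,\ 0\big),\qquad R:=A''\min\big(1,\sqrt{\epsilon/L}\big),
\]
where $\chi$ is the cut-off function of Appendix~\ref{app_lower} and $A''$ is a large absolute constant. If $R\geq1$, this map is affine on $B(0,1)$. Otherwise its Jacobian has Lipschitz constant $C\epsilon/R^2\leq L$. Since $\|\theta\|\leq R$, Assumption~\ref{ass} holds with $x^*=\theta$ and $r_*=0$.

An evaluation depends on $\theta$ only if $\|x\|\leq2R$, and then $f(x)\leq9R^2$. By \eqref{eq_scalarinfo} and Lemma~\ref{lem_assouad},
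\[
N\geq\frac{cn^2}{\epsilon^2}\max\left(\sigma^2,\frac{m\sigma^4}{R^2}\right)\geq c\left(\frac{n^2\sigma^2}{\epsilon^2}+\frac{n^2m\sigma^4L}{\epsilon^3}\right).
\]
Undoing the scaling gives the result.
\end{proof}

\end{document}
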